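# The One-Inclusion Graph Algorithm is Near-Optimal Already on Domains of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given $m$ examples from a class of VC-dimension $d$, the one-inclusion graph algorithm errs with probability at most $d/(m+1)$. Li, Long and Srinivasan showed that this bound is tight to within a factor $1-\epsilon$, using domains exponentially large in $1/\epsilon$. We construct a class on $d(1/\epsilon)^{O(1)}$ points that achieves this for every $m\ge d(1/\epsilon)^{O(1)}$, when the distribution is unknown to the learner. The size is optimal apart from the exponent, which is large: $\Omega(d/\epsilon)$ points are needed as $m\to\infty$, and $\epsilon^{-2+o(1)}$ are needed if $d=1$. Half-intervals, in contrast, need at least a tower of exponentials. We also show that for $d=1$ the least achievable $\epsilon$ at Littlestone dimension $L$ is $2^{-\Theta(L)}$, and that no class of finite Littlestone dimension on a countable domain makes the bound asymptotically tight.

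**Key Words and Phrases:** Prediction model, One-inclusion graph algorithm, VC-dimension, Littlestone dimension, Differential privacy.

## I INTRODUCTION

A learner in the prediction model [1] sees $m$ independent points from an unknown distribution, labeled by an unknown member of a known class $\mathcal F$, and must label one further point. Write $p(\mathcal F,m)$ for the least worst-case mistake probability. If $\mathcal F$ has VC-dimension $d\ge 1$, the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [1] shows that the *gap*
$$\gamma(\mathcal F,m)=1-\frac{m+1}{d}\,p(\mathcal F,m)$$
is nonnegative. Rubinstein, Bartlett and Rubinstein [3] sharpened the density estimate behind this bound, by an amount that vanishes as $m$ grows with $d$ fixed.

Half-intervals were used in [1] to show that the bound is tight to within a factor of two. Li, Long and Srinivasan [2] replaced them by paths in trees and obtained a gap of $O((\log\log(m/d))^2/\log(m/d))$. Their classes have somewhat more than $m$ points. To guarantee a gap of $\epsilon$, they therefore need a domain and a sample of size exponential in $1/\epsilon$. We know of no published improvement.

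Here we ask how large a class must be to have a small gap. We show that a domain and a sample of size $d(1/\epsilon)^{O(1)}$ are enough (Theorem 6). In particular, for $m\ge d$, some class of VC-dimension $d$ on at most $m$ points satisfies
$$p(\mathcal F,m)\ \ge\ \frac dm\left(1-2(d/m)^{c}\right),$$
where $c>0$ is an absolute constant. Our $c$ is very small, and we have not optimized it.

We then show how far such constructions can go (Theorems 7 and 10). Let the domain have $N$ points, and let $L$ be the Littlestone dimension.

- In the limit $m\to\infty$, the gap is at least $d/(2N)$. Thus the smallest limiting gap is $(d/N)^{\Theta(1)}$ for large $N/d$.
- If $d=1$, the gap is at least $N^{-1/2-o(1)}$ and at least $2^{-L}/36$, for every $m\ge1$. Our construction matches the second bound up to a constant factor in the exponent.
- For half-intervals, the gap is at least $(\log^*N)^{-1-o(1)}$. They cannot have gap $\epsilon$ unless $N$ is at least a tower of height $(1/\epsilon)^{1-o(1)}$.
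- For every $d$, the gap is at least $2^{-2^{O(L)}}$ once $m\ge12(L+1)$.

We take the use of trees from [2] and the use of a random target from [4]. The distribution in [2] is fixed. Ours is random and correlated with the target, as in lower bounds on the value of unlabeled data such as [5]. We arrange that relabeling the deepest positive example, if it occurs only once, *never* makes a sample less likely. The bound for half-intervals uses a differentially private algorithm of Cohen et al. [6], although the learner has no privacy constraint. As in [7], privacy serves as a substitute for independence.

## II PRELIMINARIES

Domains are finite unless stated otherwise, $m\ge1$, and $n=m+1$. We write $\log$ for the binary logarithm and $\log^*$ for its iterated version. Formally, $p(\mathcal F,m)$ is the infimum over randomized learners of the supremum, over distributions $D$ and targets $f\in\mathcal F$, of the probability of mislabeling the $n$th point. The *Littlestone dimension* is the optimal mistake bound of a deterministic online learner for $\mathcal F$. It is at most $\log|\mathcal F|$ [8].

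**Lemma 1 ([1])** *Let $G\subseteq\{0,1\}^n$ have VC-dimension at most $d$, and join two members if they differ in one coordinate. The resulting graph can be oriented with all out-degrees at most $d$. In particular, it has at most $d|G|$ edges.*

A *prior* is a distribution on pairs $(D,f)$. It induces a law $P$ on sequences $s$ of $n$ labeled examples. Two sequences are *adjacent* if they have the same points and differ in exactly one label.

**Lemma 2** *For some prior, $n\,p(\mathcal F,m)=\sum\min\{P(s),P(s')\}$, where the sum is over unordered adjacent pairs.*

**Proof:** Learners form a compact convex set, and the mistake probability is affine in the learner and continuous in $(D,f)$. By the minimax theorem, $p(\mathcal F,m)$ is the Bayes error of some prior. That error is the part of the sum coming from pairs that differ in the last label. By symmetry, all $n$ positions contribute equally. □

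For a rooted forest $T$, let $\mathcal F_T$ consist of the indicators of the empty set and of all paths that descend from a root. If $T$ is a single path, these are the *half-intervals*. The next fact appears in [9].

**Lemma 3** *Let $\mathcal F$ have VC-dimension 1 and Littlestone dimension $L$. After complementing the labels at some points and merging points that always have equal labels, $\mathcal F\subseteq\mathcal F_T$ for a forest $T$ on the domain whose descending paths have fewer than $2^{L+1}$ nodes.*

**Proof:** Complement so that $\emptyset\in\mathcal F$, and merge. A point in no member becomes an isolated root. Among the others, call $x$ an ancestor of $y$ if every member containing $y$ contains $x$. Two points in a common member are comparable, since otherwise they are shattered. So this order defines a forest, and $\mathcal F\subseteq\mathcal F_T$. On a descending path of $H\ge2$ nodes, $\mathcal F$ induces all $H+1$ half-intervals. Binary search then gives $L\ge\lfloor\log(H+1)\rfloor$. □

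A sample $s$ consistent with $\mathcal F_T$ is *flippable* if it has a positive example and its deepest positive point occurs exactly once. Let $s^\uparrow$ be the result of changing that label to 0. Every adjacent pair of consistent sequences has the form $\{s,s^\uparrow\}$. Hence the prior of Lemma 2 satisfies
$$\gamma(\mathcal F_T,m)=\sum_s\max\{P(s)-P(s^\uparrow),\,0\},\tag{1}$$
where $P(s^\uparrow)$ is read as 0 if $s$ is not flippable.

An algorithm on multisets is *$(\alpha,\delta)$-private* if replacing one input element changes the probability of any output event from $q$ to at most $e^\alpha q+\delta$. The following result concerns the interior point problem of [10].

**Lemma 4 ([6, Section 3.3])** *There is a constant $C_0$ with the following property. Let $\alpha,\delta\in(0,1/2]$, $\ell=2+\log^*N$ and $K\ge C_0\alpha^{-1}\ell\log^2(\ell/\delta)$. Some $(\alpha,\delta)$-private algorithm, given $K$ elements of $\{1,\dots,N\}$, returns an integer that lies between their minimum and maximum (inclusive) with probability at least $1/2$.*

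We put $\lambda(N)=\ell\log^2\ell$, with $\ell$ as above.

## III THE LOWER BOUND

We first treat one forest under Poisson sampling. Theorem 6 passes to general $d$ and a fixed sample size.

**Theorem 5** *For each $\delta\in(0,1/2]$ there are a forest $T$ with $(1/\delta)^{O(1)}$ nodes and a random pair $(\nu,f)$, with $\nu:T\to[0,1]$ and $f\in\mathcal F_T$, such that the following holds. Given $(\nu,f)$, let the multiset $S$ contain $\mathrm{Poisson}(\nu(x))$ copies of $(x,f(x))$, independently for each $x$. Then every randomized rule that maps $S$ to a hypothesis $H_S$ satisfies*
$$\mathbf E\sum_{x\in T}\nu(x)\,\mathbf 1[H_S(x)\ne f(x)]\ \ge\ 1-\delta.\tag{2}$$

**Proof:** For a labeled multiset $S$, define its *weight*
$$w(S)=\mathbf E\Big[e^{-\sum_x\nu(x)}\prod_{(x,y)\in S}\nu(x)\,\mathbf 1[f(x)=y]\Big].$$
The probability of $S$ is $w(S)/S!$, where $S!$ is the product of the factorials of its multiplicities. The left side of (2) is therefore at least
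$$\sum_S\frac1{S!}\sum_x\min\{w(S+(x,0)),\,w(S+(x,1))\}.$$
We will ensure that
$$w(S^\uparrow)\ge w(S)\quad\text{for every flippable }S.\tag{3}$$
Keep only the terms in which $S+(x,1)$ is flippable with deepest positive point $x$. Each flippable sample arises once in this way, and $(S+(x,1))!=S!$. So (3) implies that the left side of (2) is at least the probability that the sample is flippable.

*The forest.* Fix the constants
$$a=\frac1{25},\qquad \beta=\frac{a^2}{128}=\frac1{80000},\qquad b=2^{25},\qquad r=\frac{e^\beta}{b},$$
and let $J=\lceil2/\delta\rceil$ and $h=\lceil\beta^{-1}\ln(2/(\beta\delta))\rceil$. Take a complete $b$-ary tree of height $h$, and call its vertices *junctions*. Place a path of $J$ points, called a *leg*, along each edge. These points, with the inherited ancestor order, form $T$. The junctions themselves are not points. Thus $|T|\le2Jb^h=(1/\delta)^{O(1)}$.

*The random pair.* Call $\nu(x)$ the *rate* of $x$. To *spot* a set of points is to give each of them, independently, rate 1 with probability $1/J$ and rate 0 otherwise. There are three types of leg.

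- An *idle* leg has all labels 0. With probability $\beta$ it is spotted, and otherwise all its rates are 0.
- A *through* leg has all labels 1 and all rates $4\beta/J$.
- A *final* leg has a uniformly random point, its *guard*, with label 0 and rate 1. Points above the guard have label 1 and rate $a/J$. Points below it have label 0 and are spotted.

Choose an *end*, which is a junction or a leg. A junction at depth $i$ is chosen with probability proportional to $br^i$. A leg whose upper junction has depth $i$ is chosen with probability proportional to $r^i$, and we say it has depth $i$. The legs on the way from the top junction to the end are through legs. If the end is a leg, it is final. All other legs are idle. Given the end, the legs are generated independently.

Final legs provide a second explanation for samples with several positive examples on their last leg. The guard keeps this explanation likely even when those examples are close together, and the spots keep the guard from being recognized.

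*Most samples are flippable.* The end has depth $i$ with probability at most $2e^{\beta(i-h)}$. In that case there is no positive example with probability at most $e^{-4\beta i}$. Hence
$$\mathbf{Pr}(\text{no positive example})\le\frac{2e^{-\beta h}}{1-e^{-3\beta}}\le\frac{e^{-\beta h}}\beta\le\frac\delta2 .$$
Every positive point has rate at most $1/J$. Given that it is the deepest positive point sampled, it is repeated with probability at most $1/J\le\delta/2$. It remains to prove (3).

*Weights on one leg.* For a labeled multiset $\sigma$ on one leg, let $I(\sigma)$, $U(\sigma)$ and $V(\sigma)$ be its weights under the idle, through and final laws. Suppose that $\sigma$ has $j$ positive examples, counted with multiplicity, lying above $k$ *distinct* negative points. Put $t=1/(eJ)$.

A point in a spotted set contributes the factor $t$ if it occurs in $\sigma$, whatever its multiplicity. Otherwise it contributes $1-(1-e^{-1})/J\in[e^{-1/J},1]$. Therefore
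$$I(\emptyset)\ge1-\beta,\qquad I(\sigma)\ge\tfrac13\beta t^k\ \text{ if }j=0,\qquad U(\sigma)=e^{-4\beta}(4\beta/J)^j\,\mathbf 1[k=0].\tag{4}$$

On a final leg, each unsampled position of the guard contributes at most $(a/J)^jt^k/(eJ)$ to $V(\sigma)$. The only sampled position it can take is the highest negative point. For $k\ge1$, this contributes $(a/J)^jt^k$ times a factor in $[1/e,1]$. Thus
$$V(\sigma)\le2(a/J)^jt^k,\qquad V(\sigma)\ge\tfrac13(a/J)^jt^k\ \text{ if }k\ge1.\tag{5}$$

*Weights below a junction.* Fix $S$, and let $\sigma_e$ be its part on the leg $e$. For a junction $z$ with no positive example below it, define
$$M(z)=b+\sum_{e}\left(\frac{V(\sigma_e)}{I(\sigma_e)}+r\,\frac{U(\sigma_e)}{I(\sigma_e)}\,M(z_e)\right).$$
Here $e$ ranges over the legs descending from $z$, and $z_e$ is the lower junction of $e$. Thus $M(z)$ sums the contributions of all ends at or below $z$, after division by $r^{\mathrm{depth}(z)}$ and by the idle weights of the legs below $z$.

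We claim that
$$M(z)\le 8b/\beta.\tag{6}$$
This is clear at depth $h$. Proceeding upward, it suffices to bound each term of the sum by $8/\beta-1$. If $\sigma_e\ne\emptyset$, then $U(\sigma_e)=0$, and the term is at most $6/\beta$ by (4) and (5). If $\sigma_e=\emptyset$, the term is at most
$$3+\frac{e^{-3\beta}}{1-\beta}\cdot\frac8\beta\ \le\ 3+\Big(1-\frac\beta2\Big)\frac8\beta\ =\ \frac8\beta-1 .$$

*Proof of (3).* Let $S$ be flippable with $w(S)>0$. Let $e$ be the leg of its deepest positive point, and let $z$ be the upper junction of $e$. Write $\sigma=\sigma_e$, with counts $j\ge1$ and $k$ as above. The end must be $e$ or lie at or below $z_e$. So
$$w(S)=A\,\big[V(\sigma)+rU(\sigma)M(z_e)\big],$$
where $A$ is the product of the normalizing constant, $r^{\mathrm{depth}(z)}$, the through weights of the legs leading to $z$, and the idle weights of all remaining legs other than $e$. By (4)–(6),
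$$w(S)\le A\,J^{-j}t^k\,\big[2a^j+32(4\beta)^{j-1}\big].\tag{7}$$

If $j\ge2$, the bracket is at most $3a^j$, because $128\beta=a^2$ and $4\beta\le a$. The end $e$ alone gives
$$w(S^\uparrow)\ge A\,V(\sigma^\uparrow)\ge\frac A3\Big(\frac aJ\Big)^{j-1}t^{k+1}=A\,J^{-j}t^k\,\frac{25}{3e}\,a^j\ge w(S).$$

If $j=1$, the bracket in (7) is at most 33. Now $\sigma^\uparrow$ has no positive example, and the end $z$ alone gives
$$w(S^\uparrow)\ge A\,b\,I(\sigma^\uparrow)\ge A\,J^{-1}t^k\,\frac{b\beta}{3e}\ge w(S),$$
since $b\beta>400$. □

**Theorem 6** *There is an absolute constant $C$ such that, for all $d\ge1$ and $\epsilon\in(0,1/2]$, some class $\mathcal F$ of VC-dimension $d$, with at most $d\epsilon^{-C}$ points and at most $\epsilon^{-Cd}$ members, satisfies*
$$p(\mathcal F,m)\ge(1-\epsilon)\,\frac dm\qquad\text{for every }m\ge d\epsilon^{-C}.$$
*Its Littlestone dimension is at most $Cd\log(1/\epsilon)$.*

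**Proof:** Take $T$ from Theorem 5 with $\delta=\epsilon/4$, and let $\tau=|T|$. As in [1, 2], use $d$ disjoint copies and let the target be any member of $\mathcal F_T$ on each. Add to each copy a dummy point that is always labeled 0. The class has VC-dimension $d$, has $d(\tau+1)$ points, and has $(\tau+1)^d$ members.

Suppose $m\ge d\tau^4/\delta^3$, and put $\mu=(1+\delta)m/d$. Draw $(\nu,f)$ independently on each copy, and give each dummy the rate that brings the total rate of its copy to $\mu$. Let $D=\nu/(d\mu)$.

First suppose that a learner receives $\mathrm{Poisson}(d\mu)$ examples, and consider one copy. The data on the other copies are independent of it and act as internal randomness. The count of its dummy is Poisson with mean in $[\mu-\tau,\mu]$. Poisson laws with means $u,v$ are within total variation distance $|\sqrt u-\sqrt v|$. So, except with probability $\tau/\sqrt\mu$, we may replace this count by an independent $\mathrm{Poisson}(\mu)$ variable. The sum in (2) never exceeds $\tau$, and hence its expectation on this copy is at least
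$$1-\delta-\tau^2/\sqrt\mu\ \ge\ 1-2\delta .$$

Now run an optimal $m$-example learner on the first $m$ of these examples. By Chebyshev's inequality, there are too few with probability at most $2/(\delta^2m)$. Summing over the copies gives
$$d(1-2\delta)\le d\mu\,p(\mathcal F,m)+\frac{2d\tau}{\delta^2m}\le(1+\delta)\,m\,p(\mathcal F,m)+d\delta .$$
Thus $p(\mathcal F,m)\ge(1-4\delta)d/m$. Since $\tau=\epsilon^{-O(1)}$, the theorem follows. □

Taking $\epsilon=(d/m)^{1/C}$ gives the bound displayed in the introduction, which is trivial when this value exceeds $1/2$.

## IV THE UPPER BOUNDS

We again begin with VC-dimension one.

**Theorem 7** *There is an absolute constant $c_0>0$ such that the following hold for every $m\ge1$ and every class $\mathcal F$ of VC-dimension 1 on $N$ points.*

*(a) $\gamma(\mathcal F,m)\ge c_0/\sqrt{N\lambda(N)}$.*

*(b) $\gamma(\mathcal F,m)\ge2^{-L}/36$, where $L$ is the Littlestone dimension of $\mathcal F$.*

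*(c) If $\mathcal F$ is the class of half-intervals, then $\gamma(\mathcal F,m)\ge c_0/\lambda(N)$.*

By Lemma 3 it suffices to bound $\gamma=\gamma(\mathcal F_T,m)$. Fix a prior satisfying (1). Under it, the sample fails to be flippable with probability at most $\gamma$. We need two lemmas about this prior.

**Lemma 8** *Suppose $Y\subseteq T$ meets every descending path in at most $R$ nodes. Let $q$ be the probability that the deepest positive point exists and lies in $Y$. Then $\gamma\ge2q^2/(9R)$.*

**Proof:** Fix $(D,f)$ and a node $y\in Y$ with $f(y)=1$. Let $u$ be the probability that no positive point below $y$ is drawn. Conditioned on this event the draws remain independent; let $v$ be the conditional probability that $y$ is drawn. Then $y$ is the deepest positive point with probability $q_y=uv$.

Split the positions into two parts of sizes $n_1,n_2\ge n/3$. Conditionally, part $i$ contains $y$ with probability at least $vn_i/n$. So $y$ is the deepest positive point and is repeated with probability at least $\frac29uv^2\ge\frac29q_y^2$. Sum over the at most $R$ choices of $y$, apply the Cauchy–Schwarz inequality, and average over the prior using Jensen's inequality. □

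**Lemma 9** *For every root-to-leaf path $Q$, the probability $\pi$ that no positive example lies outside $Q$ is $O(\lambda(N)\gamma)$.*

The idea is as follows. If $\gamma$ is small, the interval between sample points that contains the label boundary looks like its neighbors. But a mark placed independently of the nearby points cannot be equally likely to fall in each of these intervals. Lemma 4 supplies many marks that are nearly independent in this sense.

**Proof:** Write $\langle Z\rangle$ for the expectation of $Z$ times the indicator that no positive example lies outside $Q$. We identify events with their indicators, so $\langle1\rangle=\pi$. Number the nodes of $Q$ from the top. Replace each example on $Q$ by its number plus an independent uniform variable in $[0,1)$, and sort the results as $y=(y_1<\dots<y_k)$. Let $j$ be the number of positive examples among them. These come first.

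*Shifting the boundary.* On sequences with no positive example outside $Q$, the map $s\mapsto s^\uparrow$ is injective. It preserves the points and lowers $j$ by one. By (1), the measure $\min\{P(s),P(s^\uparrow)\}$ on these sequences has mass at least $\pi-\gamma$. Both this measure and its image under the map are dominated by $P$. Hence every function $\phi$ with values in $[0,1]$ satisfies
$$|\langle\phi(y,j-1)\rangle-\langle\phi(y,j)\rangle|\le\gamma.\tag{8}$$
Call an integer $i$ *good* if $1\le i\le k$ and no other entry of $y$ has the same integer part as $y_i$. If the sample is flippable, then $j$ is good. So (8) gives, for every integer $i$,
$$\langle j+i\text{ is not good}\rangle\le(|i|+1)\gamma.\tag{9}$$

*The marks.* Apply Lemma 4 with a small absolute constant $\alpha$ and with $\delta=\delta_0/(2+\log^*N)^2$. By choosing the constant $\delta_0$ small enough, we can have $K=O(\lambda(N))$ while both $1/K$ and $K\delta$ are below any prescribed constant. The implied constants in (10)–(12) do not depend on these choices.

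For $0\le t\le k-K$, run the private algorithm on $\lfloor y_{t+1}\rfloor,\dots,\lfloor y_{t+K}\rfloor$. Let $R_t$ be the *rank* of its output, meaning the number of entries of $y$ smaller than it. For other $t$, every event involving $R_t$ is deemed false. For integers $i$, define
$$W_i=\sum_t e^{-|i-t|/K}\,\mathbf{Pr}(R_t=i\mid y).$$
Since $0\le W_i\le3K$, inequality (8) gives
$$\langle W_{j+i}\rangle=\langle W_j\rangle+O(K\gamma)\qquad(|i|\le6).\tag{10}$$

*A lower bound on $\langle W_j\rangle$.* Let $B_i=\langle j-i\le R_{j-i}\le j-1\rangle$, so that $B_0=0$. By (8),
$$B_{i+1}\le\langle j-i\le R_{j-i}\le j\rangle+\gamma=B_i+\langle R_{j-i}=j\rangle+\gamma .$$
If $j-K+1$ is good and the algorithm succeeds for $t=j-K$, then $j-K\le R_{j-K}\le j-1$. Thus $B_K\ge(\pi-K\gamma)/2$ by (9). Summing over $0\le i<K$ gives
$$e\,\langle W_j\rangle\ \ge\ \sum_{i=0}^{K-1}\langle R_{j-i}=j\rangle\ \ge\ \frac\pi2-\frac32K\gamma.\tag{11}$$

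*An upper bound on $\langle W_j\rangle$.* Let $\psi(u)=(1-2u)(1-7u+7u^2)$, and define $g_0,\dots,g_7$ by
$$(1-u)\psi(u)^2=\sum_{i=0}^7g_i\binom7iu^i(1-u)^{7-i}.$$
Then $g_0=1$ and $g_7=0$. We have $\int_0^1\psi^2=1/10$, and $\psi^2$ is symmetric about $1/2$. Integrating the identity therefore gives $\sum_{i=0}^7g_i=8/20$. Extend the sequence by $g_{-i}=g_i$, and by $g_i=0$ for $|i|>7$. Then
$$\sum_{i\in\mathbb Z}g_i=-\tfrac15 .$$

Suppose that $7\le j\le k-7$. By (9), this excludes mass at most $15\gamma$. Condition on $(D,f)$, the examples outside $Q$, the numbers $j$ and $k$, and all entries of $y$ except $y_{j-6},\dots,y_{j+7}$. The seven remaining positive entries are the order statistics of seven independent, identically distributed variables. The same holds for the seven remaining negative entries.

For any fixed number $z$, it follows that $\min\{|\mathrm{rank}(z)-j|,7\}$ is binomial with parameters 7 and some $u$. Indeed, it counts how many of the seven free entries on the same side of the label boundary as $z$ lie between $z$ and that boundary. Consequently
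$$\mathbf E\,g_{\mathrm{rank}(z)-j}=(1-u)\psi(u)^2\ge0 .$$

Fix one reference value of the fourteen free entries. Let $z'_t$ be an independent output of the algorithm on block $t$ of this reference sample, and let $R'_t$ be its rank in the actual $y$. Put
$$W'_i=\sum_te^{-|j-t|/K}\,\mathbf{Pr}(R'_t=j+i\mid y).$$
As $z'_t$ is independent of the free entries, the preceding inequality gives $\sum_ig_i\,\mathbf E W'_i\ge0$ under our conditioning.

Each actual block differs from its reference block in at most fourteen elements. Let $\eta=14\alpha+6/K\le1$. By privacy, for $|i|\le6$, each of $W'_i$ and $W_{j+i}$ is at most $e^\eta$ times the other plus $O(K\delta)$. So
$$|W'_i-W_{j+i}|\le2\eta W_{j+i}+O(K\delta).$$
Removing the conditioning and restoring the excluded mass, we obtain
$$\sum_ig_i\langle W_{j+i}\rangle\ \ge\ -2\eta\sum_i|g_i|\langle W_{j+i}\rangle-O(K\delta\pi+K\gamma).$$
Choose the constants so that $2\eta\sum_i|g_i|\le1/10$. Then (10) and $\sum_i g_i=-1/5$ yield
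$$\langle W_j\rangle=O(K\delta\pi+K\gamma).\tag{12}$$
When $K\delta$ is small enough, (11) and (12) give $\pi=O(K\gamma)$. □

**Proof of Theorem 7:** For (c), apply Lemma 9 with $Q=T$, so that $\pi=1$.

For (b), apply Lemma 8 with $Y=T$ and $R=2^{L+1}$. Here $q\ge1-\gamma$, so either $\gamma\ge1/2$ or $\gamma\ge1/(18R)$.

For (a), let $R=\sqrt{N\lambda(N)}$, and let $Y$ consist of the nodes whose subtrees have at most $R$ nodes. If $q\ge1/2$ in Lemma 8, then $\gamma\ge1/(18R)$. Otherwise, with probability at least $1/2$, no positive example lies in $Y$. The leaves of the forest $T\setminus Y$ have disjoint subtrees in $T$, each with more than $R$ nodes. So $T\setminus Y$ is covered by at most $\max\{1,N/R\}$ root-to-leaf paths. Lemma 9 now gives
$$\tfrac12\le O\big(\max\{1,N/R\}\,\lambda(N)\gamma\big)=O(R\gamma).\qquad\square$$

We finish with arbitrary $d$. Counting online mistakes to find a stable hypothesis, as we do in part (b), is an idea of Bun, Livni and Moran [11].

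**Theorem 10** *Let $\mathcal F$ have VC-dimension $d\ge1$.*

*(a) If the domain has $N$ points, then $\liminf_{m\to\infty}\gamma(\mathcal F,m)\ge d/(2N)$.*

*(b) If the domain is finite or countable, $\mathcal F$ has Littlestone dimension $L<\infty$, and $m\ge12(L+1)$, then $\gamma(\mathcal F,m)\ge2^{-(3L+1)3^{L+1}}$.*

**Proof:** (a) For each subset $A$ of the domain, orient the graph of $\mathcal F|_A$ as in Lemma 1. Let $O(A)\subseteq A$ be the set of directions of the edges leaving $f|_A$. Then $|O(A)|\le d$.

The learner uses a $\mathrm{Poisson}(M)$ number of examples, where $M=m-m^{2/3}$. This number exceeds $m$ with probability $o(1/m)$. Let $A$ be the set of points in the Poisson sample. On a test point $x$ whose label is not determined, the learner follows the orientation for $A\cup\{x\}$. It errs only if $x\notin A$ and $x\in O(A\cup\{x\})$, and these two events are independent.

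Put $\nu_x=MD(x)$ and $q_x=\mathbf{Pr}(x\in O(A))$. Then $q_x\le1-e^{-\nu_x}$ and $\sum_xq_x\le d$. So $M$ times the mistake probability is at most
$$\sum_{x:\nu_x>0}\frac{q_x\nu_x}{e^{\nu_x}-1}\le\sum_xq_x\,\frac{1+e^{-\nu_x}}2\le\sum_x\Big(q_x-\frac{q_x^2}2\Big)\le d-\frac{d^2}{2N}.$$
The first step uses $\nu\le\sinh\nu$. The last uses the Cauchy–Schwarz inequality and $d\le N$.

(b) First let the domain be finite. Take the prior of Lemma 2 and a deterministic online learner that makes at most $L$ mistakes. A *chain* in a sequence $s$ consistent with $\mathcal F$ is a list of examples from distinct positions, in any order, on all of which this learner errs. Let $\chi(s)\le L$ be the greatest length of a chain, and let $p_k=P(\chi\ge k)$.

Fix three disjoint blocks of $\lfloor n/3\rfloor$ positions. Call $s$ *$k$-stable* if $\chi(s)=k$ and each block contains a chain of length $k$. Let $\sigma_k$ be the probability of this event. Since $\lfloor n/3\rfloor-L\ge n/4$, symmetry shows that, given $(D,f)$, a block contains such a chain with probability at least $4^{-L}\,\mathbf{Pr}(\chi\ge k\mid D,f)$. The blocks are conditionally independent, so Jensen's inequality gives
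$$\sigma_k\ge64^{-L}p_k^3-p_{k+1}.$$

Suppose that $s$ is $k$-stable and that a consistent $s'$ is obtained from it by changing one or two labels. Some block is untouched. After the chain in that block, the online learner predicts every remaining example of $s$ correctly, since $\chi(s)=k$. It therefore errs on a changed example, and $\chi(s')>k$. Thus every neighbor of a $k$-stable sequence has $\chi>k$, and no sequence has two $k$-stable neighbors.

It follows that pairs with a $k$-stable member contribute at most $p_{k+1}$ to the sum in Lemma 2. The other pairs contribute at most $d(1-\sigma_k)$. To see this, fix the points, apply Lemma 1 to the sequences with $P(s)>u$ that are not $k$-stable, and integrate over $u>0$, as in [12]. Therefore
$$\gamma(\mathcal F,m)\ge\sigma_k-p_{k+1}\ge64^{-L}p_k^3-2p_{k+1}.$$
Set $t_0=1$ and $t_{k+1}=64^{-L}t_k^3/3$. As $p_0=1$ and $p_{L+1}=0$, some $k\le L$ has $p_k\ge t_k$ and $p_{k+1}<t_{k+1}$. Hence
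$$\gamma(\mathcal F,m)\ge t_{k+1}\ge t_{L+1}\ge2^{-(3L+1)3^{L+1}}.$$

The argument used $d$ and $L$ only as upper bounds. So on a countable domain, the same mistake bound holds on every finite subdomain. Learners form a compact product of intervals, on which the mistake probability under a finitely supported $D$ is continuous. One learner therefore attains the bound for all such $D$, and, by approximation in total variation, for all $D$. □

Two quantitative questions remain. For $d=1$, the number of points needed for gap $\epsilon$ is at least $\epsilon^{-2+o(1)}$, whereas our construction has exponent about $1.4\cdot10^6$. For fixed $d\ge2$, Theorems 6 and 10 leave the smallest gap between singly and doubly exponentially small in $L$.

## References

[1] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

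[2] Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3), 2001.

[3] B. I. P. Rubinstein, P. L. Bartlett, and J. H. Rubinstein. Shifting: One-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 75(1), 2009.

[4] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[5] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023. arXiv:2211.06387.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

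[8] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[9] S. Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.

[10] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[11] M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.
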